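# Sharp Concentration Exponents for Sketching Operators on Bounded Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Belhadji and Gribonval showed that the squared norm of a random Fourier sketch of two separated $k$-mixtures can have a variance proportional to $k$. They used this to rule out an improvement of their guarantees through better pointwise concentration. Their example is an arithmetic progression, so it needs a domain about $k$ times larger than the separation. We determine what happens when the centers lie in a high-dimensional ball whose radius is $R$ times the separation. The worst-case variance per frequency is then $k^{1-(\log(3\sqrt3/4)+o(1))/\log R}$. The number of frequencies needed to estimate the kernel distance between two given mixtures within a constant factor is $k^{1-(\log(e/2)+o(1))/\log R}$. The upper bounds hold for plain sampling in every dimension. The lower bounds hold for every importance sampling scheme, and the second also holds for dependent frequencies. The proofs rest on two dimension-free entropy inequalities, averaged over scales.

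## 1. Introduction

Compressive learning replaces a probability distribution $\pi$ on $\mathbb R^d$ by a sketch $\mathcal A\pi\in\mathbb C^m$, usually made of random Fourier features (Rahimi and Recht, 2007). Its guarantees require $\|\mathcal A\pi-\mathcal A\pi'\|_2$ to be comparable to the maximum mean discrepancy (MMD) $\|\pi-\pi'\|_\kappa$ for all $\pi,\pi'$ in a model set. This is the restricted isometry property (RIP). For mixtures of $k$ separated components, Gribonval et al. (2021) derive it from a covering argument and a pointwise estimate
$$\mathbb P\big(\big|\|\mathcal A\nu\|_2^2-1\big|>\tau\big)\le 2e^{-m/v},\qquad \nu=\frac{\pi-\pi'}{\|\pi-\pi'\|_\kappa},\tag{1}$$
where $v$ is of order $k$ up to logarithms. Pointwise estimates are also of independent interest, since they tell how many features are needed to compare two given mixtures with small relative error.

Belhadji and Gribonval (2024) proved that the RIP holds without importance sampling, and examined whether the factor $k$ in (1) could be removed. They answered negatively by exhibiting $\nu$ with $m\,\mathbb V\|\mathcal A\nu\|_2^2\ge k/7-1$. The centers in that example form an arithmetic progression of length $2k$. In high dimension, however, a ball only a few times larger than the separation holds exponentially many centers and no long progression. Their obstruction does not apply to such domains.

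In this work we find the sharp form of the obstruction. Let $R$ be the radius of the domain divided by the separation, and let $d\ge 2\log k/\log R$. Below, $o(1)$ tends to zero when $k\to\infty$ and then $R\to\infty$.

- The worst-case value of $m\,\mathbb V\|\mathcal A\nu\|_2^2$, minimized over importance sampling schemes, is
$$k^{\,1-\frac{\log(3\sqrt3/4)+o(1)}{\log R}}.$$
A non-asymptotic version shows that it is of order $k$ only if $R\ge k^{\Omega(1)}$.
- The smallest size of a Fourier sketch that estimates the MMD of each given pair within a constant factor is
$$k^{\,1-\frac{\log(e/2)+o(1)}{\log R}}.$$
Plain i.i.d. sampling attains this exponent. Weighted, structured and deterministic frequencies cannot improve it.
- The lower tail in (1) holds with $v$ polynomially smaller than $k$ when $R$ is bounded. The upper tail requires $v\gtrsim k/(\log k\log\log k)$ as soon as $R\ge9$ and $d\ge\log k$.

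The two constants come from the sharp Hausdorff–Young inequality (Beckner, 1975). A lattice of rank $r$ loses one such constant per dimension, and fitting $k$ lattice points in the ball forces $r\gtrsim\log k/\log R$. The main difficulty is to show that no configuration does better, although a general configuration has neither a rank nor a product structure. We replace the rank by the entropy gained per unit of logarithmic scale. An entropy $\log k$ has to be gained over about $\log R$ scales, and two inequalities convert this gain into a loss in Fourier concentration with the right constants.

Section 2 fixes the setting and reviews earlier work. Section 3 states the results, and Section 4 discusses what remains open. Proofs are in Appendix A.

## 2. Main tools

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\gamma$ is the standard Gaussian measure. The letters $c,C$ denote positive constants that may change from line to line. Subscripts indicate their parameters.

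### 2.1 Sketching operators

We use the kernel $\kappa(x,y)=e^{-|x-y|^2/2}$; other bandwidths follow by rescaling. For a finite signed measure $\nu$, let $\hat\nu(\omega)=\int e^{\imath\langle\omega,x\rangle}d\nu(x)$, so that $\|\nu\|_\kappa^2=\int|\hat\nu|^2d\gamma$.

A *random Fourier sketch of size $m$* is a random linear operator with
$$\|\mathcal A\nu\|_2^2=\sum_{j=1}^m\alpha_j|\hat\nu(\omega_j)|^2,$$
where the weights $\alpha_j\ge0$ and the frequencies $\omega_j$ have an arbitrary joint law.

A function $w>0$ is *$\kappa$-compatible* if $\int w^2d\gamma=1$. The *$w$-RFF operator* has i.i.d. frequencies with law $w^2\gamma$ and weights $\alpha_j=1/(mw^2(\omega_j))$. *Plain sampling* is the case $w\equiv1$.

### 2.2 Separated mixtures on a ball

Fix $k\ge2$, $R\ge2$ and $\sigma\ge8\sqrt{\log(ek)}$. Let
$$\Theta=\{\theta\in\mathbb R^d:|\theta|\le R\sigma\},\qquad D=\frac{\log k}{\log R}.$$
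The model $\mathfrak G_k$ consists of the probability measures supported on at most $k$ points of $\Theta$ at mutual distance at least $\sigma$. This is the Dirac model of Belhadji and Gribonval (2024, Section 2.4), with $\sigma=2\epsilon$.

The normalized secant set $\mathcal S_k$ consists of the measures $(\pi-\pi')/\|\pi-\pi'\|_\kappa$ with $\pi\ne\pi'$ in $\mathfrak G_k$. For an integer $q\ge2$, put
$$M_q(w)=\sup_{\nu\in\mathcal S_k}\ \mathbb E_{\omega\sim w^2\gamma}\Big|\frac{\hat\nu(\omega)}{w(\omega)}\Big|^{2q}.$$
The worst-case variance of $\|\mathcal A\nu\|_2^2$ for the $w$-RFF operator is $(M_2(w)-1)/m$.

A *dipole* is a measure $\alpha\delta_\theta-\alpha'\delta_{\theta'}$ with $\alpha,\alpha'\ge0$ and $|\theta-\theta'|\le\sigma/2$. Consider at most $2k$ dipoles $\iota_l$ such that nodes of different dipoles are at distance at least $\sigma/2$. The coherence bound of Gribonval et al. (2021), recalled by Belhadji and Gribonval (2024, Sections 2.3 and 2.4), gives
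$$\sum_l\|\iota_l\|_\kappa^2\le4\Big\|\sum_l\iota_l\Big\|_\kappa^2.\tag{2}$$

Mixtures of Gaussians with a common covariance reduce to this model. After whitening, the base distribution $\pi_0$ multiplies $\hat\nu$ by $e^{-|\omega|^2/2}$. Absorbing this factor into the weight changes a bandwidth $s$ into $\sqrt{2+s^2}$. Our lower bounds then hold unchanged, and our upper bounds hold for the weight $w_0\propto|\hat\pi_0|$.

A *$(k,R)$-configuration* is a set $A$ of at most $k$ points in a Euclidean space such that, for some $\sigma_A\ge\sqrt{32\log k}$, all mutual distances are at least $\sigma_A$ and all norms are at most $R\sigma_A$.

### 2.3 Two entropies at a given scale

We write $\mathsf H$, $\mathsf h$ and $\mathsf I$ for Shannon entropy, differential entropy and mutual information. Let $X$ be a random vector with a finitely supported law $\mu$, and let $Z\sim\gamma$ be independent of $X$. Define
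$$I_X(\lambda)=\mathsf I(X;\sqrt\lambda X+Z).$$
By Guo et al. (2005),
$$I_X'(\lambda)=\tfrac12\mathbb E\big|X-\mathbb E[X\mid\sqrt\lambda X+Z]\big|^2.\tag{3}$$

We also use the von Neumann entropy of a kernel matrix (see Bach, 2023):
$$\mathbf K_\lambda(\mu)=\Big(\sqrt{\mu(x)\mu(y)}\,e^{-\lambda|x-y|^2/8}\Big)_{x,y},\qquad S_X(\lambda)=\mathsf S_\lambda(\mu)=-\operatorname{tr}\mathbf K_\lambda\log\mathbf K_\lambda.$$

The following elementary properties are checked in Appendix A.1.

**Lemma 1.** *Let $X,X',W$ be finitely valued, with any joint law, and independent of $Z$.*

1. *$I_X$ is nondecreasing and concave, and $I_X(\lambda)\le\min(\mathsf H(X),\lambda\mathbb E|X|^2/2)$.*
2. *If $X$ takes at most $k$ values, at mutual distance at least $\ell$, then $\mathsf H(X)-I_X(\lambda)\le\log(1+ke^{-\lambda\ell^2/8})$.*
3. *$\sqrt{I_{X+X'}(\lambda)}\le\sqrt{I_X(\lambda)}+\sqrt{\lambda\mathbb E|X'|^2/2}$.*
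4. *$\mathsf I(X;\sqrt\lambda X+Z\mid W)\ge I_X(\lambda)-\mathsf I(X;W)$.*

### 2.4 Two sharp inequalities

Let $u_j\in\mathbb R^n$ be unit vectors with $c\sum_ju_ju_j^\top=\mathrm{Id}$. Let $Y$ be a random $d\times n$ matrix with finite second moment and finite differential entropy. Then
$$\mathsf h(Y)\le c\sum_j\mathsf h(Yu_j).\tag{4}$$
This is the entropy form (Carlen and Cordero-Erausquin, 2009) of the geometric Brascamp–Lieb inequality (Ball, 1989; Barthe, 1998).

Next, let $p\ge2$, $1/p+1/p'=1$ and $z=\sqrt{p'-1}$. Let $\mathcal P$ multiply the Hermite polynomials of degree $n$ by $(\imath z)^n$. It is a contraction of $L^2(\gamma)$, and it maps $e^{\langle y,b\rangle-|b|^2/2}$ to $e^{\imath z\langle y,b\rangle+z^2|b|^2/2}$. Beckner (1975) proved that, in every dimension,
$$\|\mathcal Pg\|_{L^p(\gamma)}\le\|g\|_{L^{p'}(\gamma)}.\tag{5}$$

The associated constants are
$$\beta_q=\frac12\log\frac{(2q-1)^{2q-1}}{(2q)^{2q-2}},\qquad \beta_\star=\lim_{q\to1}\frac{\beta_q}{q-1}=\log\frac e2.$$
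In particular $\beta_2=\log(3\sqrt3/4)\approx0.262$ and $\beta_\star\approx0.307$.

### 2.5 Existing results and their limitations

Additive error bounds for the sketched MMD do not depend on $k$ (Sutherland and Schneider, 2015). They give poor relative errors here, because the squared MMD between two $k$-mixtures can be of order $1/k$ or smaller. Relative errors were studied by Chen and Phillips (2017) for $k=1$. For general $k$, Gribonval et al. (2021, Theorem 5.11) obtain (1) with $v=O(k\log^2k)$ for fixed $\tau$, whatever the domain. The variance lower bound of Belhadji and Gribonval (2024, Section 3.4.1) needs $R\ge(2k-1)/4$. It also needs i.i.d. frequencies and a weight whose associated kernel is incoherent. We know of no earlier upper bound that is sublinear in $k$ uniformly in the dimension.

The moments $M_q$ are related to the additive energy $E_q(A)$, the number of solutions of $x_1+\dots+x_q=x_{q+1}+\dots+x_{2q}$ in $A$. The closest result is due to Shao and Sun (2026), who proved a conjecture of Shao (2024). They show that the best exponent in $E_q(A)\le|A|^t$ for $A\subset\{0,\dots,n-1\}^d$ is $2q-1-(\beta_q+o(1))/\log n$. That problem reduces to dimension one by tensorization (de Dios Pont et al., 2023), a reduction that is not available for arbitrary separated sets.

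For separated sets, one can combine the Balog–Szemerédi–Gowers theorem, the weak polynomial Freiman–Ruzsa theorem (Gowers et al., 2025) and a volume bound to get $E_2(A)\lesssim|A|^{3-c/\log R}$ with a small $c$. This does not give the sharp constant. It also counts only exact solutions, whereas Gaussian frequencies detect approximate ones.

On the side of examples, the energy of lattice points in balls was computed by Long (2026) and Laarhoven (2026). Our moment lower bound starts from the same kind of set.

## 3. Main results

Section 3.1 bounds the moments and Section 3.2 bounds the sketch size. Section 3.3 shows that both bounds are sharp.

### 3.1 Sharp bounds on moments

**Theorem 2.** *For each integer $q\ge2$ there is $C_q$ such that, for all $k\ge2$, $R\ge C_q$ and $d\ge1$,*
$$M_q(1)\le C_q\,k^{q-1}\exp\Big(-\Big(\beta_q-\frac{C_q}{\sqrt{\log R}}\Big)D\Big).$$

Since $\mathcal S_k$ grows with $R$, there is a power saving for every bounded $R$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Chernoff's method give
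$$\mathbb P\big(\|\mathcal A\nu\|_2^2\le1-\tau\big)\le\exp\big(-m\tau^2/(2M_2(1))\big)$$
for plain sampling. The lower tail in (1) therefore inherits the saving.

Theorem 2 follows from a bound on approximate additive energies. For $b:A\to[0,\infty)$, let
$$\mathcal E_q(b)=\sum_{x\in A^{2q}}b(x_1)\cdots b(x_{2q})\,e^{-|x_1+\dots+x_q-x_{q+1}-\dots-x_{2q}|^2/4}.$$

**Proposition 3.** *If $A$ is a $(k,R)$-configuration, $R\ge C_q$ and $\|b\|_2=1$, then*
$$\mathcal E_q(b)\le C_qk^{q-1}\exp\big(-(\beta_q-C_q/\sqrt{\log R})D\big).$$

In particular, after rescaling, every $1$-separated subset of a Euclidean ball of radius $R$ satisfies
$$E_q(A)\le C_q|A|^{2q-1-(\beta_q-o(1))/\log R}\qquad(R\to\infty),$$
in any dimension.

The key step says that random vectors with zero sum must be dependent, by an amount at least the information gained between nearby scales.

**Lemma 4.** *Let $U_1,\dots,U_{n+1}$ be finitely valued random vectors with zero sum. Put*
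$$T=\sum_{j\le n}\mathsf H(U_j)-\mathsf H(U_1,\dots,U_n),\qquad \chi_j=\frac{n(n+2-j)}{(n+1)(n+1-j)}.$$
*Then, for every $\lambda>0$,*
$$T\ge\sum_{j=1}^nI_{U_j}(\chi_j\lambda)-\frac n{n+1}\sum_{j=1}^{n+1}I_{U_j}(\lambda).$$

We have $1\le\chi_j\le2$, and $\sum_j\log\chi_j=2\beta_q$ when $n=2q-1$. The three statements are proved in Appendix A.3.

### 3.2 Sharp bounds on the sketch size

By Chebyshev's inequality, $O(M_2(1))$ frequencies suffice for a given pair of mixtures. The next result shows that polynomially fewer are enough, since $\beta_\star>\beta_2$.

**Theorem 5.** *For every $\eta>0$ there is $R_0$ with the following property. Fix $R\ge R_0$, and use plain sampling with $m\ge k^{1-(\beta_\star-\eta)/\log R}$. Then, uniformly in $d$, $\sigma$ and $m$,*
$$\sup_{\nu\in\mathcal S_k}\mathbb E\big|\|\mathcal A\nu\|_2^2-1\big|\longrightarrow0\qquad(k\to\infty).$$

As in importance sampling (Chatterjee and Diaconis, 2018), the sample size is governed by the level at which $|\hat\nu|^2$ carries its mass. Even moments do not locate this level. We locate it through the gap between the two entropies of Section 2.3.

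**Proposition 6.** *For every $\eta>0$ there is $C_\eta$ such that, for every finitely valued random vector $X$ and all $0<\lambda_0<\lambda_1$,*
$$\int_{\lambda_0}^{\lambda_1}\big(S_X(\lambda)-I_X(\lambda)\big)\frac{d\lambda}\lambda\ \ge\ (2\beta_\star-\eta)\,\mathsf H(X)-C_\eta\big(\mathsf H(X)-I_X(\lambda_1)+S_X(\lambda_0)\big).$$
*Moreover, the integrand is nonnegative.*

Nonnegativity is an instance of Holevo's bound. The proposition quantifies it on average over scales, independently of the dimension. It is proved in Appendix A.4.

For a complex random variable $F$, let $\operatorname{dist}_K(F)=\|(|F|-\sqrt K)_+\|_{L^2}$. This is the $L^2$ distance from $F$ to the variables bounded by $\sqrt K$. It is therefore convex and $1$-Lipschitz, and
$$\operatorname{dist}_{(\sqrt K+\sqrt{K'})^2}(F+F')\le\operatorname{dist}_K(F)+\operatorname{dist}_{K'}(F').\tag{6}$$

**Proposition 7.** *For every $\eta>0$ there is $R_0$ with the following property. Fix $R\ge R_0$, and let $K=k^{1-(\beta_\star-\eta)/\log R}$ and $\omega\sim\gamma$. Then*
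$$\operatorname{dist}_K\Big(\sum_{x\in A}a_xe^{\imath\langle\omega,x\rangle}\Big)\longrightarrow0\qquad(k\to\infty),$$
*uniformly over $(k,R)$-configurations $A$ and unit vectors $a\in\mathbb C^A$.*

Proposition 7 and Theorem 5 are proved in Appendix A.5.

### 3.3 Lower bounds

The following result is proved in Appendix A.6.

**Theorem 8.** *Put $\Delta=1+\sqrt D+D/\log R$.*

1. *Let $q\ge2$ be an integer, $R\ge C_q$ and $d\ge2D$. Every $\kappa$-compatible $w$ satisfies*
$$M_q(w)\ge k^{q-1}\exp(-\beta_qD-C_q\Delta).$$
2. *Let $B\ge1$, $R\ge C_B$, $d\ge2D$ and $1\le m\le k\exp(-\beta_\star D-C_B\Delta)$. For every random Fourier sketch of size $m$ there is $\nu\in\mathcal S_k$ with*
$$\mathbb P\big(\|\mathcal A\nu\|_2^2\notin[1/B,B]\big)\ge0.45.$$
3. *Let $k\ge C$, $R\ge9$ and $d\ge\log k$. Suppose that the $w$-RFF operators satisfy $\mathbb P(\|\mathcal A\nu\|_2^2>2)\le2e^{-m/v}$ for all $m\ge1$ and $\nu\in\mathcal S_k$. Then $v\ge ck/(\log k\log\log k)$.*

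By the third item, the conclusion of Belhadji and Gribonval about the two-sided inequality (1) survives on small domains, up to logarithms. On such domains it is forced by high moments, and the variance no longer accounts for it.

Let $m^\star$ be the least size of a random Fourier sketch such that $\mathbb P(|\|\mathcal A\nu\|_2^2-1|>1/2)\le1/3$ for every $\nu\in\mathcal S_k$. Theorems 2, 5 and 8 give the exponents announced in the introduction.

**Corollary 9.** *For $\eta>0$, $R\ge R_0(\eta)$, $k\ge k_0(\eta,R)$ and $d\ge2D$,*
$$k^{1-\frac{\beta_2+\eta}{\log R}}\le\inf_wM_2(w)\le k^{1-\frac{\beta_2-\eta}{\log R}},\qquad k^{1-\frac{\beta_\star+\eta}{\log R}}\le m^\star\le k^{1-\frac{\beta_\star-\eta}{\log R}}.$$
*Moreover, for all $k\ge2$, $R\ge C$ and $d\ge2D$,*
$$ke^{-C(D+1)}\le\inf_wM_2(w)\le Cke^{-D/4}.$$
*In this range the variance is therefore of order $k/m$ if and only if $R\ge k^{\Omega(1)}$.*

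## 4. Conclusion

The linear growth of the variance found by Belhadji and Gribonval requires a domain polynomially larger than the separation. On a ball of bounded aspect ratio, both the variance and the pointwise sketch size are polynomially smaller, with two different sharp constants. For mixtures of Diracs, importance sampling improves neither constant.

These results concern one pair of mixtures at a time, and they do not determine the sketch size needed for the uniform RIP. The constants are sharp as $R\to\infty$, and the exact exponents for a fixed $R$ remain open. Our proof of Theorem 5 also gives slow convergence in $k$. An extension of Theorem 2 to all real $q>1$ would give a polynomial rate.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

The right side of (3) is nonnegative, nonincreasing and at most $\mathbb E|X|^2/2$. Together with $\mathsf I(X;\cdot)\le\mathsf H(X)$, this gives item 1.

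Let $Y=\sqrt\lambda X+Z$. Shannon entropy is at most the Rényi entropy of order $1/2$. Jensen's inequality then gives
$$\mathsf H(X\mid Y)\le\log\mathbb E\Big(\sum_x\sqrt{\mathbb P(X=x\mid Y)}\Big)^2=\log\sum_{x,y}\sqrt{\mu(x)\mu(y)}\,e^{-\lambda|x-y|^2/8},$$
which proves item 2.

For item 3, write $Z=\sqrt tZ_1+\sqrt{1-t}Z_2$, and observe $\sqrt\lambda X+\sqrt tZ_1$ and $\sqrt\lambda X'+\sqrt{1-t}Z_2$ separately. Data processing, independence of the noises and concavity yield
$$I_{X+X'}(\lambda)\le I_X\Big(\frac\lambda t\Big)+I_{X'}\Big(\frac\lambda{1-t}\Big)\le\frac{I_X(\lambda)}t+\frac{I_{X'}(\lambda)}{1-t}.$$
Optimize over $t$ and use item 1.

For item 4, the chain $W-X-Y$ is Markov. Hence $\mathsf I(X;Y\mid W)=\mathsf I(X;Y)-\mathsf I(W;Y)$ and $\mathsf I(W;Y)\le\mathsf I(W;X)$. ∎

### A.2 From the secant set to exponential sums

For $j\in\{0,1,2\}$, a *sum of order $j$* on a configuration $A$ is a function
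$$F(\omega)=\sum_{x\in A}a_x\langle\omega,u_x\rangle^je^{\imath\langle\omega,x\rangle},\qquad|u_x|=1.$$
For $\omega\sim\gamma$ and unit vectors $u_1,\dots,u_N$, completing the square gives
$$\Big|\mathbb E\prod_l\langle\omega,u_l\rangle e^{\imath\langle\omega,y\rangle}\Big|=e^{-|y|^2/2}\Big|\mathbb E\prod_l\big(\langle\omega,u_l\rangle+\imath\langle y,u_l\rangle\big)\Big|\le C_Ne^{-|y|^2/4}.$$
Expanding $|F|^{2q}$ therefore gives
$$\mathbb E|F|^{2q}\le C_q\,\mathcal E_q(|a|),\qquad \|F\|_{L^2(\gamma)}\le C\|a\|_2.\tag{7}$$
The second bound uses $\mathcal E_1(|a|)\le(1+ke^{-\sigma_A^2/4})\|a\|_2^2$.

**Lemma 10.** *For $\nu\in\mathcal S_k$ we can write $\hat\nu=F_1+F_2+\int_0^1G_t\,dt$, where $F_1,F_2$ have order $0$ and $G_t$ has order $1$. All these sums have coefficient norm at most $C$ and live on $(k,2R)$-configurations. The latter remains true if each point is moved by at most $1/2$.*

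**Proof.** Match an atom of $\pi$ with an atom of $\pi'$ when their distance is less than $\sigma/2$. Each atom has at most one partner. This writes $\nu$ as a sum of at most $2k$ dipoles to which (2) applies, so their squared norms sum to at most $4$.

A dipole $\iota=\alpha\delta_\theta-\alpha'\delta_{\theta+\ell u}$ with $|u|=1$ satisfies
$$\|\iota\|_\kappa^2=e^{-\ell^2/2}(\alpha-\alpha')^2+(1-e^{-\ell^2/2})(\alpha^2+\alpha'^2).$$
For unmatched atoms and for dipoles with $\ell>1/2$, put the atom of $\pi$ in $F_1$ and that of $\pi'$ in $F_2$. If $\ell\le1/2$, write
$$\hat\iota(\omega)=(\alpha-\alpha')e^{\imath\langle\omega,\theta\rangle}-\imath\alpha'\ell\int_0^1\langle\omega,u\rangle e^{\imath\langle\omega,\theta+t\ell u\rangle}dt,$$
and put the two terms in $F_1$ and $G_t$. In every case, the squared coefficients sum to at most $C\|\iota\|_\kappa^2$.

Each set of points in the statement comes from a $\sigma$-separated subset of $\Theta$ by moves of length at most $1$. Since $\sigma\ge8$, it is a $(k,2R)$-configuration with $\sigma_A=3\sigma/4$. ∎

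### A.3 Proofs of Lemma 4, Proposition 3 and Theorem 2

**Proof of Lemma 4.** Let $u_1,\dots,u_{n+1}\in\mathbb R^n$ be unit vectors with mutual inner products $-1/n$. They sum to zero, and $\frac n{n+1}\sum u_ju_j^\top=\mathrm{Id}$. Since the $U_j$ also sum to zero, there is a random matrix $W$ with $Wu_j=U_j$ for all $j$.

Let $Y=\sqrt\lambda W+Z$, where $Z$ is an independent standard Gaussian matrix. Inequality (4) is an equality for $Z$. Subtracting this equality from (4) gives
$$\mathsf I(W;Y)\le\frac n{n+1}\sum_{j=1}^{n+1}I_{U_j}(\lambda).$$

Let $e_1,\dots,e_n$ be the Gram–Schmidt basis of $u_1,\dots,u_n$. The Gram determinant of $u_1,\dots,u_j$ is $(1+1/n)^{j-1}(n+1-j)/n$. It follows that $e_j-\sqrt{\chi_j}u_j$ lies in the span of $u_1,\dots,u_{j-1}$. The variables $(Ye_l)_{l<j}$ are functions of $U_{<j}$ and $(Ze_l)_{l<j}$. By the chain rule, and since conditioning reduces entropy,
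$$\mathsf h(Y)\ge\sum_j\mathsf h\big(Ye_j\mid U_{<j},(Ze_l)_{l<j}\big)=\sum_j\mathsf h\big(\sqrt{\chi_j\lambda}\,U_j+Ze_j\mid U_{<j}\big).$$
Subtract $\mathsf h(Z)$ and apply Lemma 1(4). Since $\sum_j\mathsf I(U_j;U_{<j})=T$, we obtain $\mathsf I(W;Y)\ge\sum_{j\le n}I_{U_j}(\chi_j\lambda)-T$. ∎

**Proof of Proposition 3.** Let $n=2q-1$. Draw $(X_1,\dots,X_{2q})$ with probability proportional to the corresponding term of $\mathcal E_q(b)$. By symmetry, all $X_j$ have the same law. Write $H$ for its entropy and $I$ for $I_{X_1}$. Put
$$\Xi=X_1+\dots+X_q-X_{q+1}-\dots-X_{2q},\qquad V=\mathbb E|\Xi|^2,\qquad T=nH-\mathsf H(X_1,\dots,X_n).$$
By definition of the law,
$$\log\mathcal E_q(b)=\mathsf H(X_1,\dots,X_{2q})+2q\,\mathbb E\log b(X_1)-V/4.$$

Gibbs' inequality gives $2\mathbb E\log b(X_1)\le-H$. At most one point of $A$ is at distance less than $\sigma_A/2$ from a given point $y$. Hence Gibbs' inequality also gives
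$$\mathsf H(X_{2q}\mid X_1,\dots,X_n)\le\frac V8+\log\sup_y\sum_{x\in A}e^{-|y-x|^2/8}\le\frac V8+\log\big(1+ke^{-\sigma_A^2/32}\big).$$
Therefore
$$\mathcal E_q(b)\le2k^{q-1}e^{-\Gamma},\qquad\Gamma=(q-1)(\log k-H)+T+V/8.$$
The three terms of $\Gamma$ are nonnegative. We may assume $\Gamma\le\beta_qD$, since otherwise we are done. Then
$$H\ge\log k-\beta_qD,\qquad V\le8\beta_qD.\tag{8}$$

Apply Lemma 4 with $U_j=\pm X_j$ for $j\le n$, using the signs in $\Xi$, and with $U_{n+1}=-X_{2q}-\Xi$. By Lemma 1(3),
$$\sum_{j=1}^n\big(I(\chi_j\lambda)-I(\lambda)\big)\le T+\sqrt{2\lambda V\log k}+\lambda V/2.$$
Integrate against $d\lambda/\lambda$ from $\lambda_0=D/(R\sigma_A)^2$ to $\lambda_1=8\log k/\sigma_A^2\le1/4$. The $j$th term on the left gives
$$\Big(\int_{\lambda_1}^{\chi_j\lambda_1}-\int_{\lambda_0}^{\chi_j\lambda_0}\Big)I(\lambda)\frac{d\lambda}\lambda\ge\big(I(\lambda_1)-I(2\lambda_0)\big)\log\chi_j\ge(H-\log2-D)\log\chi_j,$$
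by Lemma 1(1) and 1(2). Thus
$$2\beta_q(H-\log2-D)\le T\log(8R^2\log R)+\sqrt{2V\log k}+V/8.$$
Inserting (8) yields $T\ge(\beta_q-C_q/\sqrt{\log R})D-C_q$. The claim follows because $\Gamma\ge T$. ∎

**Proof of Theorem 2.** Apply Minkowski's inequality in $L^{2q}(\gamma)$ to the decomposition of Lemma 10. Bound each term by (7) and Proposition 3. Replacing $R$ by $2R$ multiplies $D$ by $1-O(1/\log R)$, which is absorbed in $C_q$. ∎

### A.4 Proof of Proposition 6

We interpolate between $I=I_X$ and $S=S_X$. Let $\mu_u$ be the conditional law of $X$ given $uX+B_u$, where $B$ is an independent Brownian motion. This is stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). It satisfies
$$d\mu_u(x)=\mu_u(x)\langle x-\bar x_u,dW_u\rangle,\tag{9}$$
where $\bar x_u$ is the mean of $\mu_u$ and $W$ is a Brownian motion. Put
$$J(u,v)=I(u)+\mathbb E\,\mathsf S_v(\mu_u).$$
This function is continuous on $[0,\infty)^2$, with $J(\lambda,0)=I(\lambda)$ and $J(0,\lambda)=S(\lambda)$.

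**The derivatives of $J$.** Fix $v>0$ and a law $\mu$ with the same support as $X$. The matrix $\mathbf K=\mathbf K_v(\mu)$ is positive definite. Denote its eigenvalues by $\rho_j$. Let $\mathbf X^i$ be the diagonal matrix of the $i$th coordinate, centered under $\mu$, and let $X^i_{jl}$ be its entries in an orthonormal eigenbasis of $\mathbf K$. Define
$$m_{jl}=\frac{\rho_j+\rho_l}4\sum_i(X^i_{jl})^2,\qquad z_{jl}=\Big(\frac{\rho_j-\rho_l}{\rho_j+\rho_l}\Big)^2,\qquad f(z)=\frac{\operatorname{artanh}\sqrt z}{\sqrt z}-1=\sum_{n\ge1}\frac{z^n}{2n+1}.$$
Then $\sum m_{jl}=\frac12\sum_i\operatorname{tr}\mathbf K(\mathbf X^i)^2$ is half the total variance of $\mu$. Also $|\log(\rho_j/\rho_l)|=2\operatorname{artanh}\sqrt{z_{jl}}$.

Since $\partial_v\mathbf K=-\frac18\sum_i[\mathbf X^i,[\mathbf X^i,\mathbf K]]$, we have
$$\partial_v\mathsf S_v(\mu)=\frac18\sum_{i,j,l}(X^i_{jl})^2(\rho_j-\rho_l)\log\frac{\rho_j}{\rho_l}=\sum_{j,l}m_{jl}\,z_{jl}\big(1+f(z_{jl})\big).\tag{10}$$
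This is a form of the quantum de Bruijn identity (König and Smith, 2014).

Multiplying $\mu(x)$ by $1+t(x_i-\bar x_i)$ gives a kernel matrix with the same spectrum as $\mathbf K+t\mathbf K^{1/2}\mathbf X^i\mathbf K^{1/2}$. By (9) and the formula for the second derivative of a trace function, the Itô drift of $\mathsf S_v(\mu_u)$ is
$$-\frac12\sum_{i,j,l}(X^i_{jl})^2\rho_j\rho_l\frac{\log\rho_j-\log\rho_l}{\rho_j-\rho_l}=-\sum_{j,l}m_{jl}(1-z_{jl})\big(1+f(z_{jl})\big).\tag{11}$$
The quotient is read as $1/\rho_j$ when $\rho_j=\rho_l$.

The drift (11) is bounded, since $(1-z)(1+f(z))\le1$. The derivative (10) is bounded uniformly in $\mu$ for $v$ in a compact subset of $(0,\infty)$. Indeed, $-C'\mathbf K\preceq\partial_v\mathbf K\preceq C'\mathbf K$ with $C'$ independent of $\mu$, so $|\partial_v\mathsf S_v|\le C'\mathsf S_v$. We may therefore take expectations, and $J$ is $C^1$ on $(0,\infty)^2$.

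Write $\langle g\rangle_{u,v}=\mathbb E\sum m_{jl}g(z_{jl})$, computed at $\mu=\mu_u$. Equations (3), (10) and (11) become
$$I'(u)=\langle1\rangle_{u,v},\qquad\partial_vJ=\langle z(1+f)\rangle_{u,v},\qquad\partial_vJ-\partial_uJ=\langle f\rangle_{u,v}\ge0.\tag{12}$$
In particular,
$$I(\lambda)\le J(t\lambda,(1-t)\lambda)\le S(\lambda)\qquad(0\le t\le1).\tag{13}$$

**Integration along a ray.** Fix $t\in(0,1)$ and put
$$[g]_t=\int_{\lambda_0}^{\lambda_1}\langle g\rangle_{t\lambda,(1-t)\lambda}\,d\lambda.$$
Let $H=\mathsf H(X)$ and $E=H-I(\lambda_1)+S(\lambda_0)\ge0$. By (12), the derivative of $\lambda\mapsto J(t\lambda,(1-t)\lambda)$ is $\langle g_t\rangle$, where
$$g_t(z)=z(1+f(z))-tf(z)=\sum_{n\ge1}\Big(\frac1{2n-1}-\frac t{2n+1}\Big)z^n.$$
Hence (12) and (13) give
$$[g_t]_t\ge H-E,\qquad[1]_t\le H/t.\tag{14}$$

The ratio of the $n$th coefficients of $f$ and $g_t$ is $(\frac{2n+1}{2n-1}-t)^{-1}$, which increases to $1/(1-t)$. Thus $a=f'(t)/g_t'(t)$ lies in $(0,1/(1-t)]$. The coefficients of $f'-ag_t'$ change sign once, from negative to positive, and this series vanishes at $t$. It is therefore nonpositive on $[0,t]$ and nonnegative on $[t,1)$.

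Consequently $f-ag_t$ is minimal at $t$. Since $g_t(t)=t$, the minimum is $f(t)-at$. It is at most $0$, the value at $z=0$. By (14),
$$[f]_t\ge a(H-E)+\big(f(t)-at\big)\frac Ht\ge H\frac{f(t)}t-\frac E{1-t}.$$

**Integration over the rays.** By (12), $S(\lambda)-I(\lambda)=\lambda\int_0^1\langle f\rangle_{t\lambda,(1-t)\lambda}dt$. Since $[f]_t\ge0$, every $t_0<1$ satisfies
$$\int_{\lambda_0}^{\lambda_1}(S-I)\frac{d\lambda}\lambda=\int_0^1[f]_t\,dt\ge H\int_0^{t_0}\frac{f(t)}tdt-E\log\frac1{1-t_0}.$$
Finally,
$$\int_0^1\frac{f(t)}tdt=\sum_{n\ge1}\frac1{n(2n+1)}=2-2\log2=2\beta_\star,$$
so it suffices to take $t_0$ close to $1$. ∎

### A.5 Proofs of Proposition 7 and Theorem 5

We first show that, in moderate dimension, both entropies are averages of concentrated quantities.

Let $(b_x)_{x\in A}$ be distinct points of $\mathbb R^r$ with $|b_x|^2\le N$, and let $\mu$ be a law with full support on $A$. In $L^2(\gamma)$ define
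$$\psi_x(y)=e^{\langle y,b_x\rangle-|b_x|^2},\qquad\varphi=\sum_x\mu(x)\psi_x^2,\qquad\mathbf C=\sum_x\mu(x)\,\psi_x\otimes\psi_x.$$
Then $\psi_x^2\gamma=\mathcal N(2b_x,\mathrm{Id})$ and $\langle\psi_x,\psi_y\rangle=e^{-|b_x-b_y|^2/2}$. We view $\mathbf C$ as a positive definite operator of trace one on the span of the $\psi_x$. Put
$$h(x)=-\log\mu(x),\qquad s(x)=-\langle\psi_x,(\log\mathbf C)\psi_x\rangle,\qquad i(x)=\int\psi_x^2\log\frac{\psi_x^2}\varphi\,d\gamma.$$
We have $0\le i\le h$, because $\varphi\ge\mu(x)\psi_x^2$. We also have $0\le s\le h$, by Jensen's inequality and $\langle\psi_x,\mathbf C^{-1}\psi_x\rangle=1/\mu(x)$.

**Lemma 11.** *Under $\psi_x^2\gamma$, the function $\log\varphi$ has mean $2|b_x|^2-i(x)$ and variance at most $4N$. Moreover,*
$$\sum_x\mu(x)\big\|(\log\mathbf C+s(x))\psi_x\big\|^2\le2(r+N).$$

**Proof.** The mean follows from $\int\psi_x^2\log\psi_x^2\,d\gamma=2|b_x|^2$. The variance bound follows from $|\nabla\log\varphi|\le2\sqrt N$ and the Gaussian Poincaré inequality.

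Let $\mathbf L=\log\mathbf C$. Since $\partial_i\psi_x=b_{x,i}\psi_x$, the Poincaré inequality for $(\mathbf L\psi_x)/\psi_x$ under $\psi_x^2\gamma$ gives
$$\|(\mathbf L+s(x))\psi_x\|^2\le\sum_i\|(\partial_i-b_{x,i})\mathbf L\psi_x\|^2=\sum_i\|[\partial_i,\mathbf L]\psi_x\|^2.$$
Let $(\rho_j,e_j)$ be orthonormal eigenpairs of $\mathbf C$, and put $d^i_{jl}=\langle e_j,\partial_ie_l\rangle$. The $\mu$-average of the right side is
$$\sum_{i,j,l}(d^i_{jl})^2\rho_l\log^2(\rho_j/\rho_l).$$

The operator $\partial_i\mathbf C=\sum_x\mu(x)b_{x,i}\,\psi_x\otimes\psi_x$ is symmetric, so $d^i_{jl}\rho_l=d^i_{lj}\rho_j$. A term with $\rho_j<\rho_l$ is therefore at most the term with $j$ and $l$ exchanged. For $\rho_j>\rho_l$ we use $\log^2t\le t$, valid for $t\ge1$. By Bessel's inequality, the sum is at most
$$2\sum_{i,j,l}(d^i_{jl})^2\rho_j\le2\sum_{i,j}\rho_j\|\partial_i^*e_j\|^2=2\sum_{i,x}\mu(x)\|\partial_i^*\psi_x\|^2.$$
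Here $\partial_i^*\psi_x=(y_i-b_{x,i})\psi_x$, whose squared norm is $1+b_{x,i}^2$. ∎

**Proof of Proposition 7.** We assume $\eta<1/50$ and prove the statement with $13\eta$ in place of $\eta$. Let $F(\omega)=\sum_xa_xe^{\imath\langle\omega,x\rangle}$, where we may assume that all $a_x\ne0$. Asymptotic notation refers to $k\to\infty$ with $R$ and $\eta$ fixed, and is uniform in $A$ and $a$.

*Step 1: reducing the dimension.* Put $r=\lceil(\log k)^{3/2}\rceil$ and $\lambda_1=32\log k/\sigma_A^2\le1$. Take the following independent variables:

- an $r\times d$ matrix $\mathbf G$ with i.i.d. $\mathcal N(0,1/r)$ entries;
- $\zeta\sim\mathcal N(0,\frac{\lambda_1}4\mathrm{Id}_r)$;
- $\omega_0\sim\mathcal N(0,\frac12\mathrm{Id}_d)$ and $\omega_1\sim\mathcal N(0,\mathrm{Id}_d)$.

The variable $\varsigma=|\zeta|^2/r$ has mean $\lambda_1/4$ and variance $\lambda_1^2/(8r)$. Define
$$\omega=\omega_0+\mathbf G^\top\zeta+\sqrt{\tfrac12-\varsigma}\;\omega_1,\qquad\tilde\omega=\omega_0+\mathbf G^\top\zeta+\sqrt{\tfrac12-\tfrac{\lambda_1}4}\;\omega_1,$$
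except that $\omega=\omega_0+\omega_1/\sqrt2$ when $\varsigma>1/2$. Conditioning on $\zeta$ shows that $\omega\sim\gamma$.

For vectors $v_x$ in any Hilbert space, separation gives
$$\mathbb E\Big\|\sum_xe^{\imath\langle\omega_0,x\rangle}v_x\Big\|^2\le(1+ke^{-\sigma_A^2/4})\sum_x\|v_x\|^2\le2\sum_x\|v_x\|^2.\tag{15}$$
The two square roots above differ by at most $2|\varsigma-\lambda_1/4|$. Hence
$$\mathbb E|F(\omega)-F(\tilde\omega)|^2\le8R^2\sigma_A^2\,\mathbb V\varsigma+8\,\mathbb P(\varsigma>1/2)=O(\log k/r)=o(1).$$

With probability $1-O(k^2e^{-cr})=1-o(1)$, the matrix $\mathbf G$ preserves all norms and distances in $A$ within a factor $2$. For every $\mathbf G$, (15) gives $\mathbb E[|F(\tilde\omega)|^2\mid\mathbf G]\le2$. It thus suffices to bound $\operatorname{dist}_K(F(\tilde\omega))$ conditionally on a matrix $\mathbf G$ with this property. We fix such a matrix.

*Step 2: choosing a scale.* Let $\mu(x)=|a_x|^2$, let $X=\mathbf Gx$ with $x\sim\mu$, and let $H=\mathsf H(X)$. Put $\lambda_0=D/(2R\sigma_A)^2$. We claim that, if $R\ge R_0(\eta)$ and $k\ge R$, some $\lambda\in[\lambda_0,\lambda_1]$ satisfies
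$$H-S_X(\lambda)+I_X(\lambda)\le L_0:=\log k-(\beta_\star-\eta)D.\tag{16}$$

Suppose not. Both $\log k-H$ and $S_X-I_X$ are nonnegative. So $H\ge\log k-D$, and $S_X-I_X\le(\beta_\star-\eta)D$ on the whole interval. Lemma 1 then gives $S_X(\lambda_0)\le2D$ and $H-I_X(\lambda_1)\le\log2\le D$. By Proposition 6,
$$(\beta_\star-\eta)D\log(128R^2\log R)\ge(2\beta_\star-\eta)(\log k-D)-3C_\eta D.$$
After division by $\log k$, the two sides tend to $2\beta_\star-2\eta$ and $2\beta_\star-\eta$ as $R\to\infty$. This is a contradiction for large $R$.

*Step 3: choosing a piece.* Fix $\lambda$ as in (16), and use the notation of Lemma 11 with $b_x=\frac{\sqrt\lambda}2\mathbf Gx$ and $N=32R^2\log k$. The $\mu$-averages of $h,s,i$ are $H,S_X(\lambda),I_X(\lambda)$.

The function $h-s+i$ is nonnegative. By (16) and Markov's inequality, it is at most $L_0+\eta D$ on a set of $\mu$-mass at least $\eta/\log R$. Discard the points with $h>2\log k$, whose total mass is at most $1/k$. On the remaining points, $h$, $s$, $i$ and $|b_x|^2$ all lie in $[0,N]$. Split this range into intervals of length $\eta D$; their number depends only on $R$ and $\eta$.

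For large $k$, the pigeonhole principle gives a set $A'$ with $\mu(A')\ge c_0(R,\eta)>0$ on which each of the four functions varies by at most $\eta D$. Let $h_0,s_0,i_0,n_0$ be their values at one point of $A'$. Then
$$h_0-s_0+i_0\le L_0+\eta D,\qquad|A'|\le e^{h_0+\eta D}.\tag{17}$$

Let $\Pi$ be the spectral projection of $\mathbf C$ onto the eigenvalues at most $e^{-s_0+2\eta D}$. Let $\Omega=\{\log\varphi\ge2n_0-i_0-4\eta D\}$. Since $\int\varphi\,d\gamma=1$,
$$\gamma(\Omega)\le e^{i_0-2n_0+4\eta D}.\tag{18}$$
We have $\|\psi_x-1_\Omega\Pi\psi_x\|\le\|1_{\Omega^c}\psi_x\|+\|\psi_x-\Pi\psi_x\|$. Lemma 11 and Chebyshev's inequality therefore give
$$\sum_{x\in A'}\mu(x)\|\psi_x-1_\Omega\Pi\psi_x\|^2\le\frac{C(r+N)}{(\eta D)^2}=O\big((\log k)^{-1/2}\big).\tag{19}$$

*Step 4: bounding the piece.* Put $\tau=\sqrt{\log\log k}/\log k$ and $1/p=1/2-\tau$. Let $p'$, $z$ and $\mathcal P$ be as in (5). Write $\zeta=\frac{z\sqrt\lambda}2\xi+\zeta'$, where $\xi\sim\gamma$ and $\zeta'$ is an independent Gaussian vector.

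The part of $F(\tilde\omega)$ indexed by $A'$ is
$$F'=\sum_{x\in A'}a_x\varepsilon_xe^{\imath z\langle\xi,b_x\rangle}.$$
Here the phases $\varepsilon_x$ are independent of $\xi$, and (15) holds with $\varepsilon_x$ in place of $e^{\imath\langle\omega_0,x\rangle}$.

We have $e^{\imath z\langle\cdot,b_x\rangle}=e^{(1-z^2)|b_x|^2/2}\,\mathcal P\psi_x$ and $(1-z^2)/2=p'\tau\le2\tau$. Hence
$$F'=\Lambda\,(\mathcal Pg)(\xi),\qquad\Lambda=e^{2\tau(n_0+\eta D)},\qquad g=\sum_{x\in A'}a_x'\varepsilon_x\psi_x,$$
with deterministic coefficients satisfying $|a'_x|\le|a_x|$. Let $F''=\Lambda\,\mathcal P(1_\Omega\Pi g)(\xi)$. Since $\mathcal P$ contracts $L^2(\gamma)$, (15) and (19) give
$$\mathbb E|F'-F''|^2\le e^{O(\sqrt{\log\log k})}(\log k)^{-1/2}=o(1).$$

For fixed phases, Beckner's inequality (5), Hölder's inequality and (18) yield
$$\|F''\|_{L^p(\gamma)}\le\Lambda\,\gamma(\Omega)^\tau\|\Pi g\|\le e^{\tau(i_0+6\eta D)}\|\Pi g\|.$$
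The map $\mathbf M:(v_x)\mapsto\sum_xv_x\sqrt{\mu(x)}\,\psi_x$ satisfies $\mathbf M\mathbf M^*=\mathbf C$, so $\|\Pi\mathbf M\|^2\le e^{-s_0+2\eta D}$. The function $g$ is the image under $\mathbf M$ of a vector of squared norm at most $|A'|$. Thus $\|\Pi g\|^2\le e^{h_0-s_0+3\eta D}$ for all phases, while $\mathbb E\|\Pi g\|^2\le2$ by (15).

Using $p\tau=(p-2)/2$ and (17), we obtain
$$\mathbb E|F''|^p\le2\exp\big(p\tau(L_0+10\eta D)\big).$$
With $K_0=e^{L_0+11\eta D}$, this gives
$$\operatorname{dist}_{K_0}(F'')^2\le K_0^{-p\tau}\,\mathbb E|F''|^p\le2e^{-2\tau\eta D}=o(1).$$
Hence $\operatorname{dist}_{K_0}(F')=o(1)$.

*Step 5: exhausting the coefficients.* Remove $A'$, normalize the remaining coefficients, and repeat Steps 2–4 with the same $\mathbf G$. After $j$ rounds, the remaining coefficients have squared norm at most $(1-c_0)^j$. By (6) and (15),
$$\operatorname{dist}_{j^2K_0}(F(\tilde\omega))\le j\cdot o(1)+\sqrt2\,(1-c_0)^{j/2}.$$
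For fixed $j$ and large $k$, we have $j^2K_0\le ke^{-(\beta_\star-13\eta)D}$. Let $k\to\infty$ and then $j\to\infty$. ∎

**Proof of Theorem 5.** Apply Proposition 7 with $2R$ and $\eta/3$. For large $R$, the resulting level $K$ satisfies $K/m\to0$. For $0<\delta\le1/2$ and real $y$,
$$\imath y=\frac{e^{\imath\delta y}-1}\delta+\delta\int_0^1(1-t)\,y^2e^{\imath t\delta y}dt.$$
Use this identity with $y=\langle\omega,u_x\rangle$ in each $G_t$ of Lemma 10. By (7), $G_t$ is within $C\delta$ in $L^2$ of a difference of two sums of order $0$ with coefficient norm at most $C/\delta$. By (6) and convexity, the level $K'=CK/\delta^2$ satisfies
$$\operatorname{dist}_{K'}(\hat\nu)\le C\delta+o(1)/\delta.$$

Let $Q=|\hat\nu(\omega)|^2$, so that $\mathbb EQ=1$. The Cauchy–Schwarz inequality gives $\mathbb E(Q-K')_+\le2\operatorname{dist}_{K'}(\hat\nu)$. The variance of $\min(Q,K')$ is at most $K'$. Therefore
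$$\mathbb E\big|\|\mathcal A\nu\|_2^2-1\big|\le4\operatorname{dist}_{K'}(\hat\nu)+\sqrt{K'/m}.$$
Let $k\to\infty$ and then $\delta\to0$. ∎

### A.6 Proof of Theorem 8

**A lattice.** We use a classical argument going back to Rogers (1950). Among the lattices in $\mathbb R^r$ that contain $\mathbb Z^r$ and have minimal distance $1$, choose a maximal one, $L$. Every $x\in\frac12L$ is within distance $1$ of $L$, since otherwise $L\cup(L+x)$ would be a larger such lattice. The covering radius $\varrho$ thus satisfies $\varrho\le\varrho/2+1$, so $\varrho\le2$.

Let $V$ be the covolume of $L$, let $v_r\le(2\pi e/r)^{r/2}$ be the volume of the unit ball, and put $N(t)=v_rt^r/V$. Comparison with Voronoi cells gives, for every center $y$ and $t\ge2$,
$$(t/2)^r\le N(t)\le(2t)^r,\qquad N(t-2)\le|L\cap B(y,t)|\le N(t+2).\tag{20}$$
We equip $\mathbb T=\mathbb R^r/2\pi L^*$ with its uniform probability measure $V(2\pi)^{-r}d\xi$.

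**A family of test measures.** Assume $r\le d$, and regard $\mathbb R^r$ as a subspace of $\mathbb R^d$. Let $a$ be a real unit vector supported on at most $k/2$ points of $L\cap B(0,R-1)$. Put $F(\xi)=\sum_xa_xe^{\imath\langle\xi,x\rangle}$, and for $\xi\in\mathbb T$ define
$$\zeta_\xi=\sum_xa_xe^{\imath\langle\xi,x\rangle}\big(\delta_{\sigma x}-\delta_{\sigma(x+e_1)}\big).$$
With $\omega'$ the projection of $\omega$ on $\mathbb R^r$, we have
$$|\hat\zeta_\xi(\omega)|^2=|F(\xi+\sigma\omega')|^2\,u(\omega),\qquad u(\omega)=|1-e^{\imath\sigma\langle\omega,e_1\rangle}|^2,\qquad1\le\int u\,d\gamma\le2.$$

The real and imaginary parts of $\zeta_\xi$ have total mass zero and at most $k$ atoms, all in $\sigma L\cap\Theta$. They are therefore multiples of elements of $\mathcal S_k$. Since $ke^{-\sigma^2/2}\le1/2$, their squared MMD norms are within a factor $2$ of the squared norms of their coefficient vectors. In particular, both MMD norms are at most $3$.

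Minkowski's inequality gives $\int|\hat\zeta_\xi|^{2q}w^{2-2q}d\gamma\le6^{2q}M_q(w)$. Average over $\xi$, and apply Jensen's inequality under $w^2\gamma$. We obtain
$$6^{2q}M_q(w)\ge\|F\|_{L^{2q}(\mathbb T)}^{2q}\int u^qw^{2-2q}d\gamma\ge\|F\|_{L^{2q}(\mathbb T)}^{2q}.\tag{21}$$

**Parameters for items 1 and 2.** We may assume that $k$ is large. For bounded $k$, item 1 follows from $M_q(w)\ge1$ and item 2 is vacuous.

Put $r=\lceil\log k/\log(R/4)\rceil$, which is at most $d$ when $R\ge16$. Define $t$ by $N(t+2)=k/2$. By (20),
$$\tfrac14\min(k,\sqrt R/2)\le\tfrac14k^{1/r}\le t+2\le2k^{1/r}\le R/2.$$
It follows that
$$r\le D+C\Delta,\qquad\sqrt r+r/t\le C\Delta.\tag{22}$$

**Proof of item 1.** Let $n=2q-1$, and let $P$ be the probability that the sum of $n$ independent uniform points of a ball centered at the origin of $\mathbb R^r$ lies in that ball. We first show that
$$P\ge e^{-\beta_qr-C_q\sqrt r}.\tag{23}$$

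Take jointly Gaussian standard vectors $Y_1,\dots,Y_{n+1}$ with cross-covariances $-\mathrm{Id}/n$. They sum to zero, and the covariance of $(Y_1,\dots,Y_n)$ has determinant $e^{-2\beta_qr}$. By Chebyshev's inequality, with probability at least $1/2$ both of the following hold:

- $|Y_j|^2\le r+C_q\sqrt r$ for all $j\le n+1$;
- the density of $(Y_1,\dots,Y_n)$ at the sampled point is at most $(2\pi e)^{-nr/2}e^{\beta_qr+C_q\sqrt r}$.

The first condition thus defines a set of volume at least $\frac12(2\pi e)^{nr/2}e^{-\beta_qr-C_q\sqrt r}$. The ball involved has volume at most $(2\pi e)^{r/2}e^{C_q\sqrt r}$. This proves (23).

Now let $A=L\cap B(0,t)$ and $a=|A|^{-1/2}1_A$. Since $A=-A$,
$$\|F\|_{2q}^{2q}=|A|^{-q}\,\#\{(x_1,\dots,x_n)\in A^n:x_1+\dots+x_n\in A\}.$$
If $y_1,\dots,y_n$ and their sum have norm at most $t-2n$, their nearest lattice points form such a tuple. The count is therefore at least
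$$P\,N(t-2n)^n\ge P\,(k/2)^ne^{-C_qr/t}.$$
Conclude with $|A|\le k$ and (21)–(23).

**Proof of item 2.** Let $\eta=10^{-6}B^{-2}$. We first construct $a$ and a set $E\subset\mathbb T$ such that
$$\int_{\mathbb T\setminus E}|F|^2\le\eta,\qquad|E|\le k^{-1}e^{\beta_\star D+C_B\Delta}.\tag{24}$$

Choose $r'=r+C_B\sqrt r$ so that a $\chi_r^2$ variable exceeds $r'$ with probability at most $\eta/8$. Let $g$ be the square root of the density of $\mathcal N(0,\frac{t^2}{r'}\mathrm{Id})$. Then $(2\pi)^{-r}|\hat g|^2$ is the density of $\mathcal N(0,\frac{r'}{4t^2}\mathrm{Id})$. With $g_0=g1_{B(0,t)}$ and $t^*=r'/(2t)$, Plancherel's theorem gives
$$\|g_0\|_2^2\ge1-\eta/8,\qquad(2\pi)^{-r}\int_{|\xi|>t^*}|\hat g_0|^2\le\eta/2.$$
Let $E$ be the image of $B(0,t^*)$ in $\mathbb T$. Its measure satisfies
$$|E|\le\frac{v_r^2(tt^*)^r}{(2\pi)^rN(t)}\le\frac{(e/2)^re^{C_B\sqrt r}}{N(t)}.$$
By (22), this gives the second bound in (24).

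For $y$ uniform in the Voronoi cell of $L$, put $F_y(\xi)=\sum_{x\in L}g_0(x-y)e^{\imath\langle\xi,x\rangle}$. Parseval's identity for the $L$-periodic function $y\mapsto e^{-\imath\langle\xi,y\rangle}F_y(\xi)$ gives
$$\mathbb E_y|F_y(\xi)|^2=V^{-2}\sum_{\xi'\in2\pi L^*}|\hat g_0(\xi+\xi')|^2.$$
Thus $\mathbb E_y\int_{\mathbb T\setminus E}|F_y|^2\le\eta/(2V)$, while $\mathbb E_y\int_{\mathbb T}|F_y|^2\ge(1-\eta/8)/V$. Some $y$ therefore gives (24) after normalization. By (20), the support has at most $k/2$ points, all of norm at most $t+2\le R-1$.

Let $\nu_0$ be the normalization of $\delta_0-\delta_{\sigma e_1}$. Let $\tilde\nu_\xi$ be whichever of the real and imaginary parts of $\zeta_\xi$ has the larger coefficient norm, and let $\nu_\xi$ be its normalization. The coefficients of $\zeta_\xi$ have squared norm at least $2-2|\cos\xi_1|\ge\sin^2\xi_1$, where $\xi_1=\langle\xi,e_1\rangle$. Hence
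$$\|\tilde\nu_\xi\|_\kappa^2\ge\tfrac14\sin^2\xi_1,\qquad\big|\widehat{\tilde\nu_\xi}(\omega)\big|^2\le\tfrac12u(\omega)\sum_\pm|F(\xi\pm\sigma\omega')|^2.$$

Fix a realization of the sketch with $\|\mathcal A\nu_0\|_2^2\le B$, so that $\sum_j\alpha_ju(\omega_j)\le2B$. Draw $\xi$ uniformly in $\mathbb T$. If the constant in the theorem is large enough, then $2m|E|\le1/30$. Each of the following events then has probability at most $1/30$:

- $|\sin\xi_1|<1/30$;
- some point $\xi\pm\sigma\omega_j'$ lies in $E$;
- $\frac12\sum_{j,\pm}\alpha_ju(\omega_j)\,(|F|^21_{\mathbb T\setminus E})(\xi\pm\sigma\omega_j')>60B\eta$.

The last bound is Markov's inequality with (24). Outside these events,
$$\|\mathcal A\nu_\xi\|_2^2\le3600\cdot60B\eta<1/B.$$
So every realization of the sketch either fails on $\nu_0$, or fails on $\nu_\xi$ with probability at least $0.9$ over $\xi$. Averaging over the sketch shows that $\nu_0$ or some $\nu_\xi$ has failure probability at least $0.45$.

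**Proof of item 3.** For $\nu\in\mathcal S_k$, let $Q=|\hat\nu(\omega_1)|^2/w^2(\omega_1)$. Since $\|\mathcal A\nu\|_2^2\ge Q/m$, the hypothesis gives $\mathbb P(Q>2m)\le2e^{-m/v}$ for all $m\ge1$. Hence $M_q(w)^{1/q}\le Cq(v+1)$ for every $q$.

Take $r=\lceil\log k\rceil\le d$. By (20), $L\cap B(0,8)$ has at least $3^r\ge k$ points. Let $a$ be the normalized indicator of $\lfloor k/2\rfloor$ of them. Then $|F(\xi)|^2\ge\lfloor k/2\rfloor/4$ for $|\xi|\le1/8$.

This ball embeds in $\mathbb T$, because $L^*\subset\mathbb Z^r$. Its measure is $Vv_r(16\pi)^{-r}\ge(Cr)^{-r}$. With $q=\lceil r\log(Cr)\rceil$, inequality (21) gives $M_q(w)^{1/q}\ge ck$. Thus $v+1\ge ck/q$, which proves the claim. ∎

## References

F. Bach. Information theory with kernel methods. *IEEE Trans. Inform. Theory*, 69, 2023.

K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376, 1989.

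F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 134, 1998.

W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.*, 102, 1975.

A. Belhadji and R. Gribonval. Revisiting RIP guarantees for sketching operators on mixture models. *J. Mach. Learn. Res.*, 25, 2024. arXiv:2312.05573.

E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 19, 2009.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28, 2018.

D. Chen and J. M. Phillips. Relative error embeddings of the Gaussian kernel distance. In *Algorithmic Learning Theory*, 2017.

J. de Dios Pont, R. Greenfeld, P. Ivanisvili and J. Madrid. Additive energies on discrete cubes. *Discrete Anal.*, Paper No. 13, 2023.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory*, 68, 2022.

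R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

W. T. Gowers, B. Green, F. Manners and T. Tao. On a conjecture of Marton. *Ann. of Math.*, 201, 2025.

R. Gribonval, G. Blanchard, N. Keriven and Y. Traonmilin. Statistical learning guarantees for compressive clustering and compressive mixture modeling. *Math. Stat. Learn.*, 3, 2021. arXiv:2004.08085.

D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 51, 2005.

R. König and G. Smith. The entropy power inequality for quantum systems. *IEEE Trans. Inform. Theory*, 60, 2014.

T. Laarhoven. Spherical statistics and phase transitions in high-dimensional lattices. arXiv:2609.13635, 2026.

X. Long. Lattice balls with large additive energy in discrete cubes. arXiv:2608.16444, 2026.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems*, 2007.

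C. A. Rogers. A note on coverings and packings. *J. London Math. Soc.*, 25, 1950.

X. Shao. Additive energies of subsets of discrete cubes. arXiv:2407.06944, 2024.

X. Shao and Y.-C. Sun. Higher additive energies on discrete cubes. arXiv:2610.07490, 2026.

D. J. Sutherland and J. Schneider. On the error of random Fourier features. In *Uncertainty in Artificial Intelligence*, 2015.
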